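# FREEZING THE LEAVES: A SHORT PROOF THAT CHANGE POINTS GIVE OPTIMAL FUZZY SPLITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel density decision trees can be fitted exactly because of one theorem: if the splitting functions are piecewise-linear and the loss has negative semidefinite Hessian, then the gain is maximized at a change point. The original proof differentiates the gain twice, and the standard alternative goes through concavity of the perspective of the loss. We give a proof that needs neither. Replacing the loss in each child by a fixed tangent plane turns the objective into a polygonal line, and the lowest corner of that line is at least as good as the threshold we started from. The argument uses only Taylor's theorem and the fact that affine maps preserve averages. It covers the whole real line at once, including thresholds that leave a child empty.

## 1 INTRODUCTION

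A decision tree is grown by choosing, at each node, the split that most reduces impurity. For a crisp split this is a finite search, since moving the threshold between consecutive data values changes nothing. A fuzzy split sends a fraction of each sample to each child. The fractions vary continuously with the threshold, so there is a continuum of splits to compare.

The paper *Kernel Density Decision Trees* (Anonymous), which we call the KDDT paper, makes the search finite again. Its Theorem 1 says that when the fractions are piecewise-linear in the threshold, only their change points need to be tested. This covers trees fitted to a density estimate with piecewise-constant kernels.

The obstacle to a proof is that the value of each child is a ratio of two functions of the threshold, and this ratio is passed through a nonlinear loss. Earlier arguments determine the curvature of the resulting expression. We instead borrow the alternating step of $k$-means: hold the children's predictions fixed, move the threshold, and only then refit. With the predictions fixed, the ratio disappears.

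This note contributes:

- A proof of the full theorem from one tangent-plane bound, with no differentiation in the threshold and no convexity lemma for the gain or the weighted impurity.
- A supplement, not needed for the theorem, showing that the same bound handles every concave loss and describes all ties.

## 2 RELATED WORK

The KDDT paper proves the theorem in its Appendix B. It computes the second derivative of each child's weighted impurity, shows that the gradient terms cancel, and concludes that the gain is convex between change points. The model is developed further by Good et al. (2023) and Good (2024). Earlier, Tsang et al. (2011) showed for trees on uncertain data that interval endpoints suffice for entropy when the densities are uniform.

The shortest route we know from existing results also goes through convexity of the gain. If $L$ is concave, so is its perspective $(\boldsymbol s,w)\mapsto wL(\boldsymbol s/w)$ (Boyd & Vandenberghe, 2004, §3.2.6). Weighted impurity is therefore concave along any linear transfer of mass between children. This principle is standard in work on partitioning (Coppersmith et al., 1999), and Nguyen & Nguyen (2019, Propositions 1 and 2) write it out for soft partitions. We take this route as the benchmark in Section 4.

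The device we use also has a history. Alternating between cells and their representatives goes back to Lloyd (1982). Chou (1991) brought it to tree splitting, and Burshtein et al. (1992) obtained the corresponding hyperplane structure of optimal partitions for concave impurities. Our tangent-plane bound is a form of the fact that the mean minimizes expected Bregman divergence (Banerjee et al., 2005; see Bourel, 2026, for trees). We claim no novelty for the bound. Our contribution is to apply it along the threshold of a fuzzy split, where it replaces the convexity argument altogether.

## 3 METHODS

Fix a node and a feature $j$. Sample $i\in[n]$ has features $\boldsymbol X_{i,:}$, label $\boldsymbol y_i=\boldsymbol Y_{i,:}\in\mathbb R^q$, and membership $u_i\ge 0$ in the node. The gain depends only on ratios of memberships, so we normalize $\sum_i u_i=1$. The value of the node is $\boldsymbol v=\sum_i u_i\boldsymbol y_i$. Let $K$ be the convex hull of the labels, and let the loss $L$ be a real-valued function whose domain contains $K$.

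### 3.1 FUZZY SPLITS

Write $\sigma_i(t)=\sigma_j(t,\boldsymbol X_{i,:})\in[0,1]$ for the splitting function of sample $i$ at threshold $t$. The memberships in the two children are

$$u_{1,i}(t)=(1-\sigma_i(t))\,u_i,\qquad u_{2,i}(t)=\sigma_i(t)\,u_i .$$

Child $m\in\{1,2\}$ has weight $w_m(t)$ and value $\boldsymbol v_m(t)\in K$, given by

$$w_m(t)=\sum_i u_{m,i}(t),\qquad w_m(t)\,\boldsymbol v_m(t)=\sum_i u_{m,i}(t)\,\boldsymbol y_i. \tag{1}$$

A child of weight zero may be given any value in $K$. It still satisfies (1) and contributes nothing below. The impurity after the split and the gain are

$$I(t)=\sum_{m}w_m(t)\,L(\boldsymbol v_m(t)),\qquad g(t)=L(\boldsymbol v)-I(t).$$

### 3.2 OPTIMAL THRESHOLDS

The following is Theorem 1 of the KDDT paper. We prove it in Appendix A.

**Theorem 1.** *Suppose that each $\sigma_i:\mathbb R\to[0,1]$ is continuous and is affine on each of the intervals $(-\infty,c_{i,1}),[c_{i,1},c_{i,2}),\dots,[c_{i,r_i},\infty)$. Suppose that $L$ is twice differentiable with negative semidefinite Hessian. Then $g$ attains its maximum over $\mathbb R$ at a point of the candidate set $C=\{c_{i,k}\mid i\in[n],\,k\in[r_i]\}$.*

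The hypothesis on $L$ is needed only at points of $K$. The original statement speaks of "the maximizer". If the maximizer is unique, Theorem 1 places it in $C$. In general there can be ties outside $C$: when all labels are equal, every threshold has gain zero.

Gini impurity $1-\|\boldsymbol v\|^2$ and the squared-error loss $-\|\boldsymbol v\|^2$ satisfy the hypothesis. Entropy has no Hessian where a class probability vanishes, and Appendix A covers it by a limit.

Squared error shows what the proof does. Start at any threshold and freeze the two predictions. The training error is now a piecewise-linear function of the threshold, so some change point does at least as well. Refitting the predictions there cannot increase the error. For a general loss, a tangent plane plays the part of a frozen prediction.

### 3.3 NONSMOOTH LOSSES AND TIES

Although the proof does not use convexity of the gain, the same bound recovers it, even without smoothness. The proof is in Appendix B.

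**Proposition 2.** *Let the $\sigma_i$ be as in Theorem 1, and let $L$ be any real-valued concave function on $K$. Then $g$ is convex on each closed interval between consecutive candidates and constant on each of the two closed outer rays. Consequently $g$ attains its maximum in $C$, and a maximizer lies outside $C$ only if $g$ is constant on the whole interval or ray containing it.*

## 4 DISCUSSION

Table 1 lists what each argument has to establish, starting from the Hessian hypothesis.

| | original proof | perspective route | this proof |
|---|---|---|---|
| fact about $L$ | sign of the Hessian | concavity | $L$ lies below its tangent planes |
| main step | differentiate $wL(\boldsymbol s/w)$ twice and cancel terms | prove $wL(\boldsymbol s/w)$ jointly concave | affine maps preserve averages |
| function optimized | piecewise convex | piecewise convex | piecewise-linear |
| empty child | not treated | extend the perspective to $w=0$ | no separate case |

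Table 1: Three routes to Theorem 1.

Compared with the original proof, the entire derivative computation is gone. The perspective route is already short, so the saving there is smaller. That route usually derives the tangent inequality from the Hessian, then concavity of $L$, then concavity of the perspective, and finally convexity of the gain. Our proof needs only the first of these four statements.

## REFERENCES

Anonymous. Kernel density decision trees. Manuscript submitted for double-blind review.

A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

M. Bourel. A Bregman perspective on classification and regression trees. arXiv:2606.13984, 2026.

S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

D. Burshtein, V. Della Pietra, D. Kanevsky, and A. Nádas. Minimum impurity partitions. *Annals of Statistics*, 20(3):1637–1646, 1992.

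P. A. Chou. Optimal partitioning for classification and regression trees. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 13(4):340–354, 1991.

D. Coppersmith, S. J. Hong, and J. R. M. Hosking. Partitioning nominal attributes in decision trees. *Data Mining and Knowledge Discovery*, 3(2):197–217, 1999.

J. H. Good. *Trustworthy Learning using Uncertain Interpretation of Data*. PhD thesis, Carnegie Mellon University, CMU-RI-TR-24-69, 2024.

J. H. Good, T. Kovach, K. Miller, and A. Dubrawski. Feature learning for interpretable, performant decision trees. In *Advances in Neural Information Processing Systems*, 2023.

S. P. Lloyd. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, 28(2):129–137, 1982.

T. Nguyen and T. Nguyen. Minimizing impurity partition under constraints. arXiv:1912.13141, 2019.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

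S. Tsang, B. Kao, K. Y. Yip, W.-S. Ho, and S. D. Lee. Decision trees for uncertain data. *IEEE Transactions on Knowledge and Data Engineering*, 23(1):64–78, 2011.

## A PROOF THAT A CHANGE POINT IS OPTIMAL

Fix any threshold $t_0$, and let $T_m$ be the affine function tangent to $L$ at $\boldsymbol v_m(t_0)$. The Hessian is negative semidefinite, so Taylor's theorem gives $L\le T_m$ on $K$. Since $T_m$ is affine, (1) gives, for every $t$,

$$I(t)\;\le\;\sum_m w_m(t)\,T_m(\boldsymbol v_m(t))\;=\;\sum_{m,i}u_{m,i}(t)\,T_m(\boldsymbol y_i)\;=:\;h(t), \tag{2}$$

with equality at $t=t_0$.

The numbers $T_m(\boldsymbol y_i)$ do not depend on $t$. Hence $h$, like the $\sigma_i$, is bounded, continuous, and piecewise-linear with change points in $C$. Its two unbounded pieces are constant by boundedness, and every other piece is lowest at an endpoint. So $h$ attains its minimum at some $c\in C$, and

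$$I(c)\;\le\;h(c)\;\le\;h(t_0)\;=\;I(t_0).$$

Thus $g(t_0)\le\max_{c\in C}g(c)$ for every $t_0$. ∎

**Entropy.** When the labels are probability vectors, apply the theorem to $L_\varepsilon(\boldsymbol v)=-\sum_k(v_k+\varepsilon)\log(v_k+\varepsilon)$ with $\varepsilon>0$. Its Hessian $-\operatorname{diag}\big(1/(v_k+\varepsilon)\big)$ is negative definite on $K$, so its gain satisfies $g_\varepsilon(t_0)\le\max_{c\in C}g_\varepsilon(c)$. Since $C$ is finite, letting $\varepsilon\to0$ gives the same inequality for entropy, with $0\log 0=0$.

## B PROOF FOR NONSMOOTH LOSSES AND TIES

We use one standard fact (Rockafellar, 1970, Theorem 23.4). If $L$ is real-valued and concave on a convex set $D\subseteq\mathbb R^q$ and $\boldsymbol p$ is in the relative interior of $D$, then some affine $T$ satisfies $T\ge L$ on $D$ and $T(\boldsymbol p)=L(\boldsymbol p)$.

On each outer ray the $\sigma_i$ are affine and bounded, hence constant, and so is $g$.

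Now let $a<b$ have no candidate strictly between them, and let $t_0=\lambda a+(1-\lambda)b$ with $0<\lambda<1$. Each $u_{m,i}$ is affine and nonnegative on $[a,b]$. If it vanishes at $t_0$, it therefore vanishes on all of $[a,b]$.

If child $m$ is empty at $t_0$, it is empty throughout $[a,b]$, and we set $T_m=0$. Otherwise let $D_m$ be the convex hull of those $\boldsymbol y_i$ with $u_{m,i}(t_0)>0$. Then $\boldsymbol v_m(t)\in D_m$ whenever $t\in[a,b]$ and $w_m(t)>0$. The point $\boldsymbol v_m(t_0)$ is an average of these labels with all coefficients positive, so it lies in the relative interior of $D_m$. Let $T_m$ be the affine function that the fact above supplies at this point.

With these choices, (2) holds on $[a,b]$ with equality at $t_0$, and $h$ is affine on $[a,b]$. Therefore

$$I(t_0)=\lambda h(a)+(1-\lambda)h(b)\;\ge\;\lambda I(a)+(1-\lambda)I(b),$$

so $g$ is convex on each closed interval between consecutive candidates. A convex function on a compact interval attains its maximum at an endpoint, and it is constant if it also attains that maximum at an interior point. This proves the remaining claims. ∎
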